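# On the logarithmic energy of orthogonal polynomial point processes on the unit interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let σ be a finite measure on [−1,1] with at least n ≥ 2 points in its support. We give an exact formula for the expected logarithmic energy of the determinantal process defined by its first n orthogonal polynomials. The energy is the sum of an explicit main term, which is never below the Fekete energy, and a remainder. We prove that the remainder lies between 0 and (1−γ)(n−1), where γ is Euler's constant. For every n the upper bound is sharp up to an additive 0.078. It is attained asymptotically by every fixed measure whose density is positive almost everywhere. As a consequence, Gegenbauer weights minimize the expected energy up to o(n) in that class, although a fixed discrete measure can do better.

## 1. Introduction

For distinct $x_1,\dots,x_n\in[-1,1]$ let
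$$\mathrm E_{\log}(x_1,\dots,x_n)=-\sum_{i\ne j}\log|x_i-x_j|.$$
Its minimum, attained at the Fekete points, is
$$\epsilon_n=n^2\log2-n\log n-2n\log2+O(\log n),$$
see [3], and [6] for the complete expansion.

Let $n\ge2$ and let $\sigma$ be a finite positive measure on $[-1,1]$ with at least $n$ points in its support. Denote by $p_j$ its orthonormal polynomials, and put
$$K(z,\zeta)=\sum_{j=0}^{n-1}p_j(z)p_j(\zeta),\qquad Z(\sigma)=\det\Big(\int t^{i+j}d\sigma(t)\Big)_{0\le i,j<n}.$$
The associated determinantal point process (DPP) has law
$$\frac1{n!}\det\big(K(x_i,x_j)\big)\,d\sigma^{\otimes n}=\frac1{n!\,Z(\sigma)}\prod_{i<j}(x_i-x_j)^2\,d\sigma^{\otimes n}$$
and intensity $d\nu=K(t,t)\,d\sigma$. We write $\mathrm E(\sigma,n)$ for its expected energy.

Beltrán, Delgado, Fernández and Sánchez-Lara [3] proved that every Gegenbauer weight gives
$$\mathrm E(\sigma,n)=\epsilon_n+(1-\gamma)n+o(n).\tag{1}$$
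The number $1-\gamma$ is also the renormalized energy of the sine process. Borodin and Serfaty [5] showed that this process has the least such energy among DPPs with translation invariant kernel. For related entropy asymptotics with regular potentials, see [7].

To study an arbitrary measure and a finite $n$, we split the energy as $\mathrm E=M+R$, where
$$M(\sigma,n)=-\log Z(\sigma)-\int\log K(t,t)\,d\nu(t),\qquad R(\sigma,n)=\mathbb E\log\frac{\prod_iK(x_i,x_i)}{\det(K(x_i,x_j))}.$$
The term $M$ needs only a Hankel determinant and the Christoffel function. The term $R$ is the mean loss in Hadamard's inequality, and it vanishes when the process is deterministic. We address three questions.

I) Is there an exact formula for $R$, valid for every measure?

II) How large can $R$ be? Is the Gegenbauer constant $1-\gamma$ extremal?

III) Can some measure, fixed independently of $n$, improve on (1)?

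For $z=x+iy$ in the upper half-plane $\mathbb H$, define
$$k(z)=K(z,\bar z),\qquad D(z)=\frac{|K(z,z)|}{k(z)},\qquad w(z)=\frac1{k(z)}\int K(t,\bar z)^2\,\frac{t-\bar z}{t-z}\,d\sigma(t),$$
and let $dm=dx\,dy/(4\pi y^2)$. Our first result answers I).

**Theorem 1.** *For all $\sigma$ and $n$ as above, $D<1$ and $|w|\le1$ in $\mathbb H$, and*
$$R(\sigma,n)=\int_{\mathbb H}(1-|w|^2)(1-D^2)\,dm .$$

The main result answers II).

**Theorem 2.** *For all $\sigma$ and $n$ as above,*
$$\epsilon_n\le M(\sigma,n)\le \mathrm E(\sigma,n)\le M(\sigma,n)+(1-\gamma)(n-1).$$
*Moreover, with $H_n=1+\frac12+\dots+\frac1n$,*
$$\sup_\sigma R(\sigma,n)\ge n(\log n-H_n+1)>(1-\gamma)(n-1)-0.078 .$$

The relative entropy of the process with respect to $n$ independent points of law $\nu/n$ equals $\log(n^n/n!)-R$. Its positivity gives $R\le\log(n^n/n!)\sim n$ for any projection DPP; compare the entropy bounds in [1]. This is the only general upper bound we know of. For polynomials, Theorem 2 replaces the coefficient $1$ by the optimal $1-\gamma$.

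The proof works with level sets in the hyperbolic plane. We take the use of the isoperimetric inequality from Nicola and Tilli [14] and Kulikov [10]. Here the isoperimetric deficit comes with a weight that changes sign, and we control the negative part by the Gauss–Bonnet theorem.

Let $\sigma'$ be the density of the absolutely continuous part of $\sigma$.

**Theorem 3.** *For every fixed $\sigma$ with infinite support,*
$$\liminf_{n\to\infty}\frac{R(\sigma,n)}n\ge(1-\gamma)\int_{\{\sigma'>0\}}\frac{dx}{\pi\sqrt{1-x^2}}.$$

Theorems 2 and 3 immediately give the following.

**Corollary 4.** *If $\sigma$ is fixed and $\sigma'>0$ almost everywhere in $[-1,1]$, then*
$$\mathrm E(\sigma,n)=M(\sigma,n)+(1-\gamma)n+o(n)\ \ge\ \epsilon_n+(1-\gamma)n+o(n).$$

It is conjectured in [3] that, for each $n$, some Gegenbauer weight is the optimal measure. If $\sigma$ may depend freely on $n$ this fails, because a measure carried by the Fekete points gives $\epsilon_n$. Corollary 4 proves the asymptotic version for fixed measures of almost everywhere positive density. That hypothesis cannot be dropped.

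**Proposition 5.** *There is a discrete measure $\sigma$ with support $[-1,1]$ such that*
$$\limsup_{n\to\infty}\frac{\mathrm E(\sigma,n)-\epsilon_n}{n}\le\log\frac43<1-\gamma .$$

We have not been able to close the bounded gap in Theorem 2.

**Conjecture 6.** *For every $n\ge2$, $\sup_\sigma R(\sigma,n)=n(\log n-H_n+1)$.*

## 2. First integral formulas

In $\mathbb H$, gradients, lengths and the Laplacian $\Delta=4y^2\partial\bar\partial$ refer to the metric $|dz|/y$. Thus $4\pi m$ is the hyperbolic area.

**Lemma 7.** *The function $D$ is smaller than $1$, tends to $1$ at $\mathbb R\cup\{\infty\}$, and has $n-1$ zeros in $\mathbb H$, counted with multiplicity. Furthermore,*
$$\Delta\log k=1-D^2,\qquad\int_{\mathbb H}(1-D^2)\,dm=\frac{n-1}2,$$
*and $\Delta\log D=-(1-D^2)$ away from the zeros.*

*Proof.* Evaluations at $z$ and $\bar z$ are independent functionals, so Cauchy–Schwarz gives $D<1$. The boundary values are clear. The polynomial $K(z,z)$ has degree $2n-2$ and is positive on $\mathbb R$, which gives the number of zeros.

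By the Christoffel–Darboux formula there are real polynomials $P,Q$ with $yk=\operatorname{Im}(P\bar Q)$ and $K(z,z)=P'Q-PQ'$. Therefore
$$\partial\bar\partial\log(yk)=-\frac{|P'Q-PQ'|^2}{4(yk)^2},$$
that is, $\Delta\log(yk)=-D^2$. Both Laplacians follow, since $\Delta\log y=-1$. Finally, $\log k$ is symmetric about $\mathbb R$ and grows like $(2n-2)\log|z|$, so Green's formula gives the integral. ∎

Put $c(z)=\int(t-z)^{-1}d\nu(t)$ and $q=\partial\log k$. Let $T$ be the compression to the polynomials of degree less than $n$ of multiplication by $b(t)=(t-\bar z)/(t-z)$ in $L^2(\sigma)$. Since $b=1+2iy/(t-z)$, we have $\operatorname{tr}T=n+2iyc$.

**Lemma 8.** *The singular values of $T$ are $1,\dots,1,|w|$. In particular $|w|\le1$. Also,*
$$1+2iy(c+q)=w\,K(z,z)/k.\tag{2}$$

*Proof.* Multiplication by $b$ is unitary, and it maps the polynomials vanishing at $z$ onto those vanishing at $\bar z$. Their orthogonal complements are spanned by $K(\cdot,\bar z)$ and $K(\cdot,z)$, both of squared norm $k$. Hence $TK(\cdot,\bar z)=wK(\cdot,z)$, which gives the singular values.

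Let $p^\circ=p-p(z)K(\cdot,\bar z)/k$, and let $B$ be the nilpotent operator $Bp=(p-p(z))/(t-z)$. Then
$$Tp=p^\circ+2iy\,Bp^\circ+w\,p(z)K(\cdot,z)/k .$$
The three summands have traces $n-1$, $-2iyq$ and $wK(z,z)/k$. This proves (2). ∎

From now on we write
$$W=\int_{\mathbb H}|w|^2(1-D^2)\,dm .$$

## 3. Proof of Theorem 1

By Lemma 7 we must show that $R+W=(n-1)/2$. As in [16], we express the energy through the field in the plane. The two-point formula for DPPs and Lemma 8 give
$$F(z):=\mathbb E\sum_{i\ne j}\frac1{(x_i-z)(x_j-\bar z)}=|c|^2-\frac{\|T-I\|_{HS}^2}{4y^2}=|c|^2-\frac{\operatorname{Im}c}y+\frac{1-|w|^2}{4y^2}.$$
Taking squared moduli in (2), we can rewrite this as
$$F=-\frac{|w|^2(1-D^2)}{4y^2}-2\operatorname{Re}(c\bar q)+\Big(\frac{\operatorname{Im}q}y-|q|^2\Big).\tag{3}$$
We integrate (3) against $dx\,dy/\pi$ over $\mathbb H\cap\{|z|<L\}$ and let $L\to\infty$.

For distinct $t,t'\in[-1,1]$, the Cauchy–Pompeiu formula yields
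$$\frac1\pi\int_{|z|<L}\frac{dx\,dy}{(t-z)(t'-\bar z)}=\log\frac{L^2-tt'}{(t-t')^2}.$$
The integral of the modulus is $O_L(1+|\log|t-t'||)$, so Fubini's theorem applies. By symmetry about $\mathbb R$, the left side of (3) contributes $\mathrm E(\sigma,n)+n(n-1)\log L+o(1)$.

The first term on the right contributes $-W+o(1)$. By symmetry and Cauchy–Pompeiu again, the second contributes
$$\int d\nu(t)\,\frac1\pi\int_{|z|<L}\frac{\bar\partial\log k}{z-t}\,dx\,dy=-\int\log K(t,t)\,d\nu+n\log k(L)+o(1).$$
The last term is smooth up to $\mathbb R$ and depends only on $K$. Since $K$ also determines $Z(\sigma)$, we conclude that $R+W$ depends only on $K$.

We may therefore replace $\sigma$ by its $n$-point Gauss quadrature measure, which has the same kernel. For that measure the matrix $(K(x_i,x_j))$ is diagonal, so $R=0$. Also $T$ is unitary, so $|w|=1$ and $W=(n-1)/2$. ∎

## 4. Proof of Theorem 2

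Theorem 1 gives $R\ge0$ and reduces the upper bound to the following statement.

**Proposition 9.** *We have $W\ge(\gamma-\frac12)(n-1)$.*

### 4.1. The level sets of D

For $r>0$ put
$$\delta(r)=\frac r{\sinh r},\qquad\varphi(r)=\coth r-\frac1r,\qquad\psi(r)=r\varphi(r).$$
Then $\varphi$ increases from $0$ to $1$, and
$$\delta'=-\varphi\delta,\qquad1-\delta^2=r^2\varphi',\qquad\varphi'=1-\varphi^2-2\varphi/r.\tag{4}$$
Define $Y:\mathbb H\to(0,\infty]$ by $D=\delta(Y)$, and set $\rho=-\log Y$ and $s=|\nabla\rho|$. Away from the zeros of $D$, Lemma 7 gives
$$\nabla\log D=\psi(Y)\nabla\rho,\qquad\operatorname{div}\big(\psi(Y)\nabla\rho\big)=-Y^2\varphi'(Y).\tag{5}$$

The sets $\Omega_r=\{Y>r\}$ are relatively compact. For regular values $r$ write
$$\langle f\rangle=\frac1{4\pi}\int_{\partial\Omega_r}\frac fs\,dl .$$
Where it is finite, $Y$ is real analytic and nonconstant, so the coarea formula reads $\int f\,dm=\int_0^\infty\langle f\rangle\,dr/r$. Let
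$$a=m(\Omega_r),\qquad A=\int_{\Omega_r}D^2dm,\qquad S=\langle s^2\rangle,\qquad\Theta=S+\langle1\rangle-2a .$$
The divergence theorem for $\log D$, with its $n-1$ logarithmic singularities, and the coarea formula give
$$\psi S=\frac{n-1}2-a+A,\qquad\langle1\rangle=-ra',\qquad(\psi S)'=-r^2\varphi'a'.\tag{6}$$
In particular $a$, $A$ and $S$ are locally absolutely continuous.

We need the behavior at both ends. The form $(1-D^2)\,dm=\pi^{-1}\partial\bar\partial\log k\,dx\,dy$ extends to a smooth positive area form on the Riemann sphere, because $(p_0:\dots:p_{n-1})$ is an immersion. Hence, in the disc model, $Y$ is $1-|\zeta|^2$ times a smooth positive function near the unit circle. Thus
$$s\to1\ \text{ as }Y\to0,\qquad a,\,S=O(1/r)\ \text{ as }r\to0 .\tag{7}$$
Near a zero of order $j$ we have $|\nabla\log D|\asymp D^{-1/j}$. Thus
$$\log s=O(Y)\ \text{ as }Y\to\infty,\qquad a\to0,\ \ \psi S\to\tfrac{n-1}2\ \text{ as }r\to\infty.\tag{8}$$

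The first step bounds $W$ in terms of $D$ alone. Put
$$G(r)=\frac{e^{-2r}\varphi'}{2\psi}+\int_r^\infty\frac{e^{-2u}}{u^3}\,du,\qquad\mu=\frac{\varphi\psi}{\sinh^2r}-2\psi\psi'G .$$

**Lemma 10.** *We have $W\ge(\gamma-\frac12)(n-1)+\int_0^\infty\mu\,\Theta\,dr$.*

*Proof.* Let $U(z)=\log(yk)-2\int\log|t-z|\,d\nu(t)$. Then $\Delta U=-D^2$, and (2) says that $|\nabla U|=|w|D$. The divergence theorem gives $A\le\delta\,\langle|w|s\rangle$. Since $|w|^2\ge2e^{-r}|w|s-e^{-2r}s^2$,
$$W=\int_0^\infty r\varphi'\langle|w|^2\rangle\,dr\ge\int_0^\infty\varphi'\big[(1-e^{-2r})A-re^{-2r}S\big]dr.\tag{9}$$

Introduce
$$X_1=2\psi'a+2\psi S\coth r,\qquad X_2=2\psi^2(S-a).$$
We have $\psi''=2\psi/\sinh^2r$, $\ \psi'-r^2\varphi'\coth r=r\psi/\sinh^2r$ and $r\psi'=\psi+r^2\varphi'$. Together with (6), these give
$$X_1'=-\frac{2\psi}{\sinh^2r}\,\Theta,\qquad X_2'=2\psi\psi'\,\Theta .$$
Substituting $A=a+\psi S-(n-1)/2$ and comparing the coefficients of $a$ and $S$, we see that the bracket in (9) equals
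$$\frac{X_1-(n-1)(1-e^{-2r})}2-\frac{e^{-2r}}{2\psi}\Big(2+\coth r+\frac1\varphi\Big)X_2 .$$
By Lemma 13(i), the integrand in (9) is therefore
$$\tfrac12(n-1)e^{-2r}\varphi'+\tfrac12\big(X_1-(n-1)\big)\varphi'+X_2G'.$$
The first term integrates to $(\gamma-\frac12)(n-1)$ by Lemma 13(ii). Integration by parts turns the other two into $\int\mu\Theta\,dr$.

The boundary terms vanish. At $0$, (7) gives $X_1=O(1)$ and $X_2=O(r^3)$, while $\varphi=O(r)$ and $G=O(r^{-2})$. At infinity, (8) gives $X_1\to n-1$ and $X_2=O(r^2)$, while $G$ decays exponentially. ∎

Let $N(r)$ be the number of components of $\Omega_r$.

**Lemma 11.** *The function $N$ is nondecreasing and $1\le N\le n-1$. For almost every $r$, $\ \Theta\ge\frac45\,\delta N$.*

*Proof.* Away from its zeros $\log D$ is superharmonic, so every component of $\Omega_r$ contains a zero $z_0$ of $D$. The claims on $N$ follow.

Next, $D(z)\le\tanh d(z,z_0)$, where $d$ is the hyperbolic distance. This is a case of the Schwarz–Pick lemma for derivatives [2], and it can be seen directly. The function $\log D-\log\tanh d$ is bounded above and tends to $0$ at the boundary. Its Laplacian is $D^2-\tanh^2d$, so its positive part is subharmonic and hence zero.

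The component thus contains a disc of radius $d_0$, where $\tanh d_0=\delta(r)$. Suppose it has area $4\pi\alpha$ and perimeter $4\pi\ell$. Then $\alpha\ge\sinh^2(d_0/2)$, and the isoperimetric inequality [15] says that $\ell^2\ge\alpha^2+\alpha$. As $\sqrt{\alpha^2+\alpha}-\alpha$ is increasing,
$$2(\ell-\alpha)\ge1-e^{-d_0}=\frac{1+e^{-2d_0}}{1+e^{-d_0}}\,\delta\ge2(\sqrt2-1)\,\delta\ge\tfrac45\,\delta .$$
Sum over the components and use $\Theta\ge2(\langle s\rangle-a)$, which follows from $s^2+1\ge2s$. ∎

These two lemmas do not suffice, because $\mu(r)\sim-r/3$ as $r\to0$. We also need an upper bound for $\Theta$ near $0$.

**Lemma 12.** *Let $h=\frac13e^{-2r}\delta\psi$. Then*
$$\int_0^\infty\Big(h'+\frac hr\Big)\Theta\,dr\le\int_0^\infty\frac hr\,N\,dr .$$

*Proof.* The geodesic curvature of $\partial\Omega_r$ is $\operatorname{div}(\nabla\rho/s)=(\Delta\rho-\nabla\log s\cdot\nabla\rho)/s$. The Euler characteristic $\chi$ of the planar set $\Omega_r$ is at most $N$. By Gauss–Bonnet,
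$$\langle\Delta\rho\rangle-\langle\nabla\log s\cdot\nabla\rho\rangle=a+\chi/2\le a+N/2 .$$

Let $J=\langle s^2\log s\rangle$. Apply the divergence theorem between two regular levels to the fields $\nabla\rho$ and $(\log s)\,\psi(Y)\nabla\rho$. Using (5), we obtain
$$-rS'=\langle\Delta\rho\rangle,\qquad-r(\psi J)'=\psi\langle\nabla\log s\cdot\nabla\rho\rangle-r^2\varphi'\langle\log s\rangle,$$
with $J$ locally absolutely continuous. To pass through critical points of $Y$, replace $\log s$ by $\frac12\log(s^2+\varepsilon)$ and let $\varepsilon\to0$. This is legitimate because $|\nabla\log s\cdot\nabla\rho|$ is bounded by the norm of the Hessian of $\rho$, and $\log s$ is locally integrable by analyticity.

The inequalities $\log s\le(s^2-1)/2\le s^2\log s$ now give $J\ge(S-\langle1\rangle)/2$ and
$$-(\psi J)'\ge-\psi S'-\frac\psi r\Big(a+\frac N2\Big)-\frac{r\varphi'}2\big(S-\langle1\rangle\big).$$
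Multiply by the decreasing function $\omega=h/\psi$ and integrate by parts. By (7) and (8) there are no boundary terms. The left side becomes $\int\omega'\psi J\le\frac12\int\omega'\psi(S-\langle1\rangle)$. Since $\omega'\psi+\omega r\varphi'=h'-h/r$, we arrive at
$$\int_0^\infty\frac hrN\,dr\ge\int_0^\infty\Big[2h'S-\frac{2ha}r-\Big(h'-\frac hr\Big)\big(S-\langle1\rangle\big)\Big]dr .$$
The last integrand equals $(h'+h/r)\Theta+2(ha)'$, and $ha$ vanishes at both ends. ∎

### 4.2. Proof of Proposition 9

Lemma 14 states that $\mu+h'+h/r\ge\frac53e^{-2r}\varphi\psi$. Together with Lemmas 11 and 12, this gives
$$\int_0^\infty\mu\Theta\,dr\ge\int_0^\infty\Big(\frac43e^{-2r}\delta\varphi\psi-\frac hr\Big)N\,dr=\frac13\int_0^\infty e^{-2r}\delta\varphi\,(4\psi-1)\,N\,dr .$$
The function $4\psi-1$ is increasing and vanishes at a single point $r_0$. Since $N$ is nondecreasing, $(4\psi-1)N\ge(4\psi-1)N(r_0)$ everywhere. The last integral is then positive by Lemma 13(iii), and Lemma 10 finishes the proof. ∎

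### 4.3. The lower bound for M

Let $\ell_1,\dots,\ell_n$ be the Lagrange basis at the Fekete points. Fejér [8] proved that $\sum\ell_j^2\le1$ on $[-1,1]$. We use this as in the theory of optimal designs (compare [9]). Since $\nu$ has mass $n$, the arithmetic–geometric mean inequality gives
$$Z(\nu)=e^{-\epsilon_n}\det\Big(\int\ell_i\ell_j\,d\nu\Big)\le e^{-\epsilon_n}\Big(\frac1n\int\sum_j\ell_j^2\,d\nu\Big)^n\le e^{-\epsilon_n}.$$
On the other hand, Jensen's inequality gives $Z(\nu)=Z(\sigma)\,\mathbb E\prod_jK(x_j,x_j)\ge e^{-M}$. Hence $M\ge\epsilon_n$.

### 4.4. Sharpness

Restrict $(1+t^2)^{-n}dt$ to $[-L,L]$ and rescale it to $[-1,1]$. Rescaling does not change $R$. As $L\to\infty$, dominated convergence shows that $R$ tends to its value for the unrestricted weight.

The substitution $t=\tan(\theta/2)$ turns that process into the circular unitary ensemble, and
$$\frac{\det(K(x_i,x_j))}{\prod_iK(x_i,x_i)}=n^{-n}\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^2 .$$
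The expected logarithm of the last product is $n(H_n-1)$. This follows by differentiating Dyson's partition function $\Gamma(1+\beta n/2)/\Gamma(1+\beta/2)^n$ at $\beta=2$; see [5]. So the limiting value of $R$ is $n(\log n-H_n+1)$.

Finally, $H_n<\log n+\gamma+1/(2n)$ and $\gamma-\frac12<0.078$. Theorem 2 is proved. ∎

## 5. Proof of Theorem 3

Write $K_n$ for $K$, and let $g_n(x)=K_n(x,x)\sigma'(x)$. We use two known results, valid for every measure on $[-1,1]$ with infinite support.

* The Máté–Nevai bound [13, 17]: $\liminf g_n(x)/n\ge1/(\pi\sqrt{1-x^2})$ for almost every $x$ with $\sigma'(x)>0$.
* Lubinsky's theorem [12]: for each $L>0$,
$$\sup_{u,v\in\mathbb C,\ |u|,|v|\le L}\left|\frac{K_n(x+u/g_n,\,x+v/g_n)}{K_n(x,x)}-\frac{\sin\pi(u-v)}{\pi(u-v)}\right|\to0$$
in Lebesgue measure on $\{\sigma'>0\}$.

Take a subsequence realizing the lower limit of $R/n$. Refine it so that the last convergence holds almost everywhere, for all $L$. Fix a point $x$ where both conclusions hold and where $\sigma$ has derivative $\sigma'(x)\in(0,\infty)$.

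For $r>0$ let $\eta=r/(2\pi)$ and $z=x+i\eta/g_n$. Then $k(z)/K_n(x,x)\to1/\delta(r)$ and $D(z)\to\delta(r)$.

In the variable $u=g_n(t-x)$, the measures $K_n(x,x)\,d\sigma(t)$ converge vaguely to $du$. So the probability measures $|K_n(t,\bar z)|^2d\sigma(t)/k(z)$ converge vaguely to
$$\delta(r)\left|\frac{\sin\pi(u+i\eta)}{\pi(u+i\eta)}\right|^2du .$$
This limit has mass $1$, so the sequence is tight. We may therefore pass to the limit in the definition of $w$:
$$w(z)\to\delta(r)\int_{\mathbb R}\frac{\sin^2\pi(u+i\eta)}{\pi^2(u^2+\eta^2)}\,du=\frac{1-e^{-r}\cosh r}{\sinh r}=e^{-r}.$$
In these coordinates $dm=g_n(x)\,dx\,dr/(2r^2)$. Theorem 1 and Fatou's lemma give
$$\liminf\frac Rn\ge\int_{\{\sigma'>0\}}\frac{dx}{\pi\sqrt{1-x^2}}\cdot\frac12\int_0^\infty(1-e^{-2r})\varphi'\,dr .$$
The last factor equals $1-\gamma$ by Lemma 13(ii). ∎

## 6. Proof of Proposition 5

Let $(v_j)_{j\ge0}=(0,\frac12,\frac14,\frac34,\dots)$ be the binary van der Corput sequence. Put $\theta_j=\pi v_j$ and $\xi_j=\cos\theta_j$. The points $e^{2i\theta_j}$ form a Leja sequence on the circle [4]. By [11], its first $n$ points have energy at most $-n\log n+n\log\frac43$.

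To transfer this to the interval, we use
$$\log\frac1{|\cos\theta-\cos\tau|}=\log\frac2{|e^{2i\theta}-e^{2i\tau}|}+f(\theta,\tau),\qquad f=\log\frac{\cos\frac{\theta-\tau}2}{\sin\frac{\theta+\tau}2}.$$
Let $d_n(\theta)=\#\{1\le j\le n:\theta_j\le\theta\}-n\theta/\pi$. The sequence has discrepancy $O(\log n)$, and $v_1,\dots,v_n$ are distinct nonzero multiples of some $2^{-l}\ge1/(2n)$. Hence
$$|d_n(\theta)|\le C\min\{\log n,\,n\theta,\,n(\pi-\theta)\}.$$
Since $f(\theta,\pi-\tau)=-f(\theta,\tau)$, the function $f$ has mean zero in each variable. Integration by parts gives
$$\sum_{i,j=1}^nf(\theta_i,\theta_j)=\frac14\iint d_n(\theta)d_n(\tau)\Big(\sec^2\frac{\theta-\tau}2+\csc^2\frac{\theta+\tau}2\Big)d\theta\,d\tau=O(\log^3n).$$
Likewise $\sum_{j=1}^n\log(2\sin\theta_j)=-\int d_n\cot\theta\,d\theta=O(\log^2n)$. This shows that removing the point with $j=0$ changes the circle energy by $O(\log^2n)$. It also shows that $\sum_jf(\theta_j,\theta_j)=n\log2+O(\log^2n)$. Altogether,
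$$\mathrm E_{\log}(\xi_1,\dots,\xi_n)\le\epsilon_n+n\log\tfrac43+O(\log^3n).$$

Now take $\sigma=\sum_{j\ge1}\eta_j\delta_{\xi_j}$ with $0<\eta_{j+1}\le\eta_j/2$. The sum of $\prod_{j\in I}\eta_j$ over all $n$-sets $I\ne\{1,\dots,n\}$ is at most $2^n\eta_1\cdots\eta_{n-1}\eta_{n+1}$. Both $V=\prod_{i<j}(x_i-x_j)^2$ and $V\log V$ are bounded on $[-1,1]^n$. So we can choose each ratio $\eta_{n+1}/\eta_n$ small enough that $|\mathrm E(\sigma,n)-\mathrm E_{\log}(\xi_1,\dots,\xi_n)|\le1$. ∎

## Appendix A. Auxiliary results

**Lemma 13.** *The following identities hold.*

(i) $\displaystyle G'=-\frac{e^{-2r}\varphi'}{2\psi}\Big(2+\coth r+\frac1\varphi\Big)$.

(ii) $\displaystyle\int_0^\infty e^{-2r}\varphi'\,dr=2\gamma-1$.

(iii) $\displaystyle\int_0^\infty e^{-2r}\delta\varphi\,(4\psi-1)\,dr=35\zeta(3)+\frac{\pi^2}2-47=0.00679\ldots$

*Proof.* By (4), $\varphi''=-2\varphi\varphi'-2\varphi'/r+2\varphi/r^2$ and $\psi'/\psi=1/\varphi-\varphi-1/r$. Substituting these in the derivative of $G$ gives (i).

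For (ii), integrate by parts and use $\gamma=\int_0^\infty\big(\frac1{1-e^{-u}}-\frac1u\big)e^{-u}du$.

For (iii), the expansion $\delta=2r\sum_{j\ge0}e^{-(2j+1)r}$ gives
$$\int_0^\infty e^{-2r}\delta\,dr=\frac{\pi^2}4-2,\qquad\int_0^\infty e^{-2r}r\delta\,dr=\frac72\zeta(3)-4 .$$
By (4), $\delta\varphi=-\delta'$ and $2\delta\varphi\psi=(r\delta)''+r\delta$. Integrating by parts, we find $\int e^{-2r}\delta\varphi\,dr=5-\pi^2/2$ and $4\int e^{-2r}\delta\varphi\psi\,dr=35\zeta(3)-42$. ∎

**Lemma 14.** *For all $r>0$, $\ \mu+h'+h/r\ge\frac53e^{-2r}\varphi\psi$.*

*Proof.* The function $\varphi/r=\sum_{j\ge1}2/(r^2+\pi^2j^2)$ is decreasing, so $\varphi'\le\varphi/r$. By (4), this means
$$r(1-\varphi^2)\le3\varphi.\tag{10}$$
Comparing derivatives shows that $\int_r^\infty e^{-2u}u^{-3}du\le e^{-2r}/(2r^2(1+r))$. Since $\psi'\ge\varphi$, it follows that
$$e^{2r}\mu\ge\frac{\psi^2(1+\coth r)^2-\psi'^2}r+\frac{\varphi^2}{1+r}.$$
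Here $\psi(1+\coth r)=\varphi+r\varphi(1+\varphi)$ and $\psi'=r(1-\varphi^2)-\varphi$. Using (10), the first fraction is therefore
$$(1+\varphi)\big[2\varphi+r(1+\varphi)(2\varphi-1)\big]\ge\frac r3(1+\varphi)^2(4\varphi-1).$$
Also $e^{2r}(h'+h/r)=\frac r3\delta\,(1-2\varphi-2\varphi^2)$. Adding, and dividing by $\varphi\psi=r\varphi^2$, we get
$$\frac{e^{2r}(\mu+h'+h/r)}{\varphi\psi}\ge\frac53+\frac{4\varphi}3+\frac1{r(1+r)}-\frac{(1-\delta)(1-2\varphi-2\varphi^2)}{3\varphi^2}.$$

By (4) and (10), $1-\delta\le r^2\varphi'\le r\varphi\le3\varphi^2/(1-\varphi^2)$. Moreover $1-2\varphi-2\varphi^2\le(1-2\varphi)(1-\varphi^2)$. So the subtracted term is at most $\max(0,1-2\varphi)$.

If $\varphi\ge3/10$, this is at most $4\varphi/3$. If $\varphi<3/10$, then (10) gives $r\le10\varphi/3$, and hence
$$1-2\varphi-\frac{4\varphi}3\le1-r\le\frac1{r(1+r)}.$$
In both cases the lemma follows. ∎

## References

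1. N. Anari, S. Oveis Gharan and C. Vinzant, *Log-concave polynomials, I: entropy and a deterministic approximation algorithm for counting bases of matroids*, Duke Math. J. 170 (2021).
2. A. F. Beardon, *The Schwarz–Pick lemma for derivatives*, Proc. Amer. Math. Soc. 125 (1997).
3. C. Beltrán, A. Delgado, L. Fernández and J. Sánchez-Lara, *On Gegenbauer point processes on the unit interval*, arXiv:2110.05918.
4. L. Białas-Cież and J.-P. Calvi, *Pseudo Leja sequences*, Ann. Mat. Pura Appl. 191 (2012).
5. A. Borodin and S. Serfaty, *Renormalized energy concentration in random matrices*, Comm. Math. Phys. 320 (2013).
6. J. S. Brauchart, *Complete minimal logarithmic energy asymptotics for points in a compact interval: a consequence of the discriminant of Jacobi polynomials*, arXiv:2109.04935.
7. A. Bufetov, S. Mkrtchyan, M. Shcherbina and A. Soshnikov, *Entropy and the Shannon–McMillan–Breiman theorem for beta random matrix ensembles*, arXiv:1301.0342.
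8. L. Fejér, *Bestimmung derjenigen Abszissen eines Intervalles, für welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein möglichst kleines Maximum besitzt*, Ann. Scuola Norm. Sup. Pisa (2) 1 (1932).
9. P. G. Guest, *The spacing of observations in polynomial regression*, Ann. Math. Statist. 29 (1958).
10. A. Kulikov, *Functionals with extrema at reproducing kernels*, Geom. Funct. Anal. 32 (2022).
11. A. López-García and D. A. Wagner, *Asymptotics of the energy of sections of greedy energy sequences on the unit circle, and some conjectures for general sequences*, Comput. Methods Funct. Theory 15 (2015).
12. D. S. Lubinsky, *Bulk universality holds in measure for compactly supported measures*, J. Anal. Math. 116 (2012).
13. A. Máté, P. Nevai and V. Totik, *Szegő's extremum problem on the unit circle*, Ann. of Math. 134 (1991).
14. F. Nicola and P. Tilli, *The Faber–Krahn inequality for the short-time Fourier transform*, Invent. Math. 230 (2022).
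15. R. Osserman, *The isoperimetric inequality*, Bull. Amer. Math. Soc. 84 (1978).
16. E. Sandier and S. Serfaty, *1D log gases and the renormalized energy: crystallization at vanishing temperature*, arXiv:1303.2968.
17. B. Simon, *The Christoffel–Darboux kernel*, Proc. Sympos. Pure Math. 79 (2008).
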